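# A Short Proof of the Representation Guarantee for Degressive Phragmén Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\alpha$-Phragmén rules of Jaworski and Skowron, voters earn money at a positive speed that does not increase as they gain representatives. The main theorem on these rules says how many committee members a cohesive group of voters is guaranteed. We give a one-paragraph proof, which bounds how long the group can wait for each new representative. The original statement contains a non-strict inequality, and it fails when that inequality is tight and ties are broken arbitrarily. We prove the original guarantee in all other cases. In the tight case we show that the group loses at most one seat, and only through a tie for the last seat. Under arbitrary tie-breaking the corrected guarantee is best possible.

## 1 Introduction

Suppose that ten committee members are to be chosen by approval ballots, and that half of the voters agree on a long list of candidates. Phragmén's sequential rule lets the voters earn virtual money and spend it on candidates they approve. It gives this group at least five representatives, whatever the others do [1]. Now suppose that, to favor small minorities, we halve a voter's income each time she gains a representative. How many representatives can the group still count on?

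The answer is three. It comes from the main theorem of Jaworski and Skowron [3, Theorem 1], which covers every positive non-increasing sequence of earning speeds. Their proof, the only one we know of, passes to a relaxed purchasing process and minimizes the group's leftover money over all instances. It finds the worst instance by modifying the purchases in two stages. We show that it is enough to look at the given run of the rule and to time it.

### 1.1 Our Contribution

Throughout, the speeds are positive and non-increasing, and ties may be broken arbitrarily.

1. **A short proof.** We derive the guarantee directly from the definition of the rule (Theorem 1). The proof uses no auxiliary process, no extremal instance, and no earlier result.
2. **The boundary case.** The statement in [3] needs a correction: its defining inequality must be strict (Example 2). At equality, the promised seat can be lost only in a tie at the last purchase (Proposition 1). The corrected bound cannot be raised for any share of voters or any committee size (Proposition 2). Thus we obtain the original theorem for exactly those parameters for which it is true.
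3. **Regressive rules.** The same proof allows prices that are non-increasing in a candidate's support (Theorem 2). This also gives the second theorem of [3], with the same correction.

## 2 Preliminaries

An *election* $(C,V,A,k)$ consists of a set $C$ of candidates, a set $V$ of $n$ voters, a nonempty approval set $A(v)\subseteq C$ for each voter $v$, and a committee size $k\ge 1$. The voters who approve a candidate are her *supporters*. We assume that at least $k$ candidates have supporters. (Otherwise the rules below elect every supported candidate, and the guarantees are trivial.)

A *group* is a nonempty set $S\subseteq V$, and its *share* is $\gamma=|S|/n$. Its *common candidates* are those approved by all its members. Its *representatives* in a committee $W$ are the members of $W$ approved by at least one voter from $S$. We write $r_S(W)$ for their number.

## 3 Phragmén Rules with Variable Speeds and Prices

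Fix a non-increasing function $\alpha\colon\{1,2,\dots\}\to(0,1]$ with $\alpha(1)=1$. The *$\alpha$-Phragmén rule* [3] starts at time $0$ with an empty committee and empty accounts. A voter who approves $i-1$ of the candidates elected so far earns credits continuously at speed $\alpha(i)$. The price of every candidate is one credit.

An unelected candidate is *affordable* once her supporters together hold her price. The clock runs only while nobody is affordable. Otherwise one affordable candidate is elected, and her supporters pay for her by emptying their accounts. The run ends with the $k$-th purchase. A committee is *winning* if it results from some way of breaking ties among affordable candidates.

Since the clock stops whenever a price is reached, *the supporters of an unelected candidate never hold more than her price*.

We write
$$H(\ell)=\sum_{i=1}^{\ell}\frac1{\alpha(i)},\qquad H(0)=0 .$$

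**Example 1.** Suppose that $s$ voters have the same approval set, of size $k$, and that nobody else approves these candidates. The group needs time $1/(s\alpha(i))$ to save for its $i$-th candidate. Its $\ell$-th candidate therefore becomes affordable at time $H(\ell)/s$, if the run lasts that long. ⊣

Prices may vary as well. Fix a non-increasing function $\beta\colon[0,1]\to(0,1]$ with $\beta(0)=1$. In the *$(\alpha,\beta)$-Phragmén rule*, a candidate supported by a fraction $x$ of the voters has price $\beta(x)$, and everything else is as above. The case $\alpha\equiv1$ is the *$\beta$-Phragmén rule* of [3].

## 4 Proportionality of the Rules

We use the following quantitative form of proportional justified representation (PJR) [7].

**Definition 1 (PJR degree [3]).** A rule has *PJR degree* $f$ if every election, every winning committee $W$, and every group $S$ of share $\gamma$ satisfy
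$$r_S(W)\ \ge\ \min\Big(\Big|\bigcap_{v\in S}A(v)\Big|,\ \lfloor f(\gamma,k)\rfloor\Big).$$

### 4.1 The Main Theorem

**Theorem 1.** *Let $\alpha$ be positive and non-increasing, with $\alpha(1)=1$. The $\alpha$-Phragmén rule has PJR degree $g_\alpha$, where $g_\alpha(\gamma,k)$ is the largest $\ell\in\{0,\dots,k\}$ such that*
$$(1-\gamma)\,H(\ell)\ <\ \gamma\,(k-\ell+1). \tag{1}$$

*Proof.* Take a run that ends at time $T$ with committee $W$, and a group $S$ of share $\gamma$. Let $z=r_S(W)$. If all common candidates of $S$ are elected, we are done. Otherwise one of them stays unelected, so $S$ never holds more than one credit. The purchases of the $z$ representatives of $S$ cut $[0,T]$ into $z+1$ consecutive *phases*, possibly of length zero. Inside phase $i$, each voter from $S$ pays nothing and approves at most $i-1$ elected candidates, so she saves at speed at least $\alpha(i)$. Hence phase $i$ lasts at most $1/(\gamma n\,\alpha(i))$, and $T\le H(z+1)/(\gamma n)$. The other $k-z$ members of $W$ are paid for by the $(1-\gamma)n$ voters outside $S$, each of whom earns at speed at most $1$. Therefore
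$$k-z\ \le\ (1-\gamma)\,n\,T\ \le\ \frac{1-\gamma}{\gamma}\,H(z+1). \tag{2}$$
So (1) fails for $\ell=z+1$, and hence for all larger $\ell$. Thus $z\ge g_\alpha(\gamma,k)$. ∎

### 4.2 The Boundary Case

For $0<\gamma<1$, Theorem 1 of [3] asserts the PJR degree $f_\alpha(\gamma,k)$, defined as the largest $\ell$ with
$$H(\ell)\le(k-\ell+1)\frac{\gamma}{1-\gamma}. \tag{3}$$
This is (1) with a non-strict inequality. The left side of (3) strictly increases with $\ell$, and the right side strictly decreases. So $g_\alpha=f_\alpha$ unless (3) is an equality at $\ell=f_\alpha$, in which case $g_\alpha=f_\alpha-1$. The difference cannot be removed.

**Example 2.** Take $k+1$ voters, each approving only a candidate of her own. Each voter is a group of share $\gamma=1/(k+1)$, and for $\ell=1$ both sides of (3) equal $1$. So $f_\alpha$ promises a representative to all $k+1$ voters, although there are only $k$ seats. No rule can keep this promise, however it breaks ties. ⊣

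For any one group, however, a tie at the last purchase is the only obstacle to the original bound.

**Proposition 1.** *Let $\alpha$ be as in Theorem 1, and suppose that (3) is an equality for some $0<\gamma<1$ and $1\le \ell\le k$. Let $S$ be a group of share $\gamma$ with at least $\ell$ common candidates. If a run of the $\alpha$-Phragmén rule gives $S$ fewer than $\ell$ representatives, then its last purchase was tied with a common candidate of $S$. Electing that candidate instead gives $S$ exactly $\ell$ representatives.*

*Proof.* By Theorem 1 the run has $z=\ell-1$, so the two ends of (2) coincide. Hence every phase attains its bound. In particular, the last phase has length $1/(\gamma n\,\alpha(\ell))>0$. So no candidate bought at time $T$ represents $S$, and $S$ holds a full credit when the last purchase is made. Any unelected common candidate can be bought instead. ∎

The next statement shows that Theorem 1 gives up nothing.

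**Proposition 2.** *Let $\alpha$ be as in Theorem 1, let $k\ge1$, and let $\gamma\in(0,1]$ be rational with $g_\alpha(\gamma,k)<k$. There is an election in which a group of share $\gamma$ has $k$ common candidates, but some winning committee of the $\alpha$-Phragmén rule gives it only $g_\alpha(\gamma,k)$ representatives.*

*Proof.* Let $\ell=g_\alpha(\gamma,k)+1$ and $p=k-\ell+1\ge 1$. Then (1) fails for $\ell$, and in particular $\gamma<1$. Choose $n$ so that $\gamma n$ and $(1-\gamma)n/p$ are integers. Let $S$ consist of $\gamma n$ voters as in Example 1. Split the other voters into $p$ equal parts, each approving a single candidate of its own.

These $p$ candidates become affordable at time $p/((1-\gamma)n)$. Since (1) fails, this is no later than $H(\ell)/(\gamma n)$, when $S$ can first afford its $\ell$-th candidate. Break ties against $S$. Then the $\ell$-th purchase of $S$ would be preceded by $p+\ell-1=k$ others, so it never takes place. ∎

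### 4.3 Consequences

Condition (1) can be written as $(1-\gamma)H(\ell)+\gamma\ell<\gamma(k+1)$. Since $\ell\le H(\ell)$, we obtain the strict form of [3, Corollary 1].

**Corollary 1.** *Let $\alpha$ be as in Theorem 1. If $H(\ell)<\gamma(k+1)$, then the $\alpha$-Phragmén rule gives at least $\ell$ representatives to every group of share $\gamma$ with at least $\ell$ common candidates.*

For $\alpha(i)=q^{i-1}$ with $0<q<1$, we have $H(\ell)=(q^{-\ell}-1)/(q^{-1}-1)$. The corollary then gives the PJR degree $\lceil L\rceil-1$, where
$$L=\log_{1/q}\big(\gamma(k+1)(q^{-1}-1)+1\big).$$
This is at least the value $\lfloor L-1\rfloor$ of [3, Proposition 1], so that proposition needs no correction.

We now let the prices vary.

**Theorem 2.** *Let $\alpha$ and $\beta$ be positive and non-increasing, with $\alpha(1)=\beta(0)=1$. The $(\alpha,\beta)$-Phragmén rule has PJR degree $g_{\alpha,\beta}$, where $g_{\alpha,\beta}(\gamma,k)$ is the largest $\ell\in\{0,\dots,k\}$ such that*
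$$(1-\gamma)\,\beta(\gamma)\,H(\ell)\ <\ \gamma\,\beta(1-\gamma)\,(k-\ell+1). \tag{4}$$

*Proof.* We keep the notation of the proof of Theorem 1, and again may assume that a common candidate of $S$ stays unelected. She has at least $\gamma n$ supporters, so she costs at most $\beta(\gamma)$. Hence phase $i$ lasts at most $\beta(\gamma)/(\gamma n\,\alpha(i))$. Each of the $k-z$ members of $W$ with no supporter in $S$ costs at least $\beta(1-\gamma)$. Therefore
$$(k-z)\,\beta(1-\gamma)\ \le\ (1-\gamma)\,n\,T\ \le\ \frac{1-\gamma}{\gamma}\,\beta(\gamma)\,H(z+1),$$
and (4) fails for every $\ell\ge z+1$. ∎

For $\alpha\equiv1$, condition (4) reads
$$\ell<(k+1)\,\frac{\gamma\beta(1-\gamma)}{(1-\gamma)\beta(\gamma)+\gamma\beta(1-\gamma)} .$$
Theorem 2 of [3] asserts the floor of the right side. This agrees with our bound unless the right side is an integer. Example 2 with $k=1$ shows that a correction is needed here too.

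## 5 Comparing the Proofs

Two ingredients of our proof are standard. A group with an unelected common candidate holds at most one credit, and the candidates it does not approve must be financed by the other voters. Both appear in [3]. For constant speeds, accounting of this kind was used by Skowron [8] and by Peters and Skowron [6]. The guarantee for $\ell<\gamma(k+1)$ in that case is due to Brill, Freeman, Janson, and Lackner [1]; see also Janson [2].

The usual accounting adds up the group's money over the whole run, and with variable speeds this loses too much. The group earns at least $\gamma n\,\alpha(z+1)T$, spends at most $z$, and keeps at most $1$. This yields (2) with $(z+1)/\alpha(z+1)$ in place of $H(z+1)$. For halving speeds, that is $(z+1)2^z$ in place of $2^{z+1}-1$.

Jaworski and Skowron reach the sum $H$ through their minimization problem. They track each voter's last payment time and final speed, modify the purchases so that the whole group joins each one, and then argue that the worst case has the group paying alone. The value $H(z)/|S|$ appears there as the time of the group's last purchase in that worst case. We replace this whole reduction by the bound on the length of a single phase. The bound holds regardless of who paid earlier and how much, because money carried into a phase can only reduce the time needed to reach one credit. Dividing a run of Phragmén's rule into blocks is not itself new: Lackner and Skowron [4] do so to bound utilitarian welfare.

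The construction in Proposition 2, one large party against many small ones, is classical in apportionment. By Example 1, on party lists the $\alpha$-Phragmén rule is the divisor method with divisors $H(1),H(2),\dots$. Thresholds for divisor methods were computed by Palomares and Ramírez [5]. Janson [2, Remark 2.8] points out that, because of ties, meeting such a threshold exactly is typically not enough.

## 6 Conclusion

The PJR degree of the $\alpha$-Phragmén rules with non-increasing speeds follows from one observation. As long as a group $S$ has an unelected common candidate, it waits at most $1/(|S|\alpha(i))$ between its $(i-1)$-th and $i$-th representatives. For $1\le\ell\le k$ and arbitrary tie-breaking, agreeing on $\ell$ candidates guarantees a group $\ell$ representatives precisely when its share exceeds
$$\frac{H(\ell)}{H(\ell)+k-\ell+1}.$$
We have not determined the exact threshold when speeds and prices vary together. For those rules Theorem 2 gives a sufficient condition.
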